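# The spectral radius of directed random graphs with bottlenecks between communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral radius of a directed random graph with communities is usually predicted from the expected adjacency matrix. We show that this prediction can be wrong by a power of the number of nodes when communities are joined at different densities, and we find what replaces it. Call a sequence of communities viable if each of its stretches is expected to carry at least one path. In every directed block model, the spectral radius is the largest growth rate of a periodic viable sequence, up to a constant factor in the edge probabilities. The constant depends only on the number of communities and the error probability. For partitioned Chung-Lu graphs with comparable edge probabilities within each block, no critical bottleneck and a polynomially large growth rate, we also locate every eigenvalue of the order of the spectral radius. Four communities of equal size can produce arbitrarily many such eigenvalues.

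## 1 Introduction

The spectral radius $\rho(A)$ of the adjacency matrix governs linear growth on a network, and with it the mean-field threshold of an epidemic. Restrepo, Ott and Hunt [12] approximated it from the degrees, and Chauhan, Girvan and Ott [6] studied weakly coupled communities. Burstein [5] introduced the directed Partitioned Chung-Lu model. He showed that $\rho(A)$ is asymptotic to the spectral radius of a small matrix $\mathbf P$, which has the same non-zero eigenvalues as $\mathbb EA$. Among his assumptions, the entries of $\mathbf P$ that depend on the degrees are at least $1$.

Later work also finds the outlying eigenvalues of $A$ near those of $\mathbb EA$. Coste and Stephan [7] prove this for edge probabilities of order $1/N$, and Hazra and Passuello [9] for a single degree scale growing faster than a power of $\log N$. Both assume that $\mathbb EA$ has bounded rank and delocalized eigenvectors. Bounds for centered matrices, such as [2, 8], do not decide the general case, because $\mathbb EA$ can be far from normal.

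We ask what happens without such assumptions: **what is the spectral radius when the sizes of the communities and the densities between them are on arbitrary scales?**

**Definition 1.** Partition $N$ nodes into communities $V_1,\dots,V_K$ of sizes $n_i\ge1$. Each edge $u\to v$, loops included, is present independently with probability $p_{uv}$. Let $q_{ij}$ be the largest $p_{uv}$ with $u\in V_i$ and $v\in V_j$. The model is *$\kappa$-balanced* if $p_{uv}\ge q_{ij}/\kappa$ for all such $u,v$, and it is a *block model* if $\kappa=1$. It is a *Partitioned Chung-Lu model* [5] if, in each non-empty block,
$$p_{uv}=\frac{b^{ij}_u a^{ij}_v}{S_{ij}},\qquad S_{ij}=\sum_{u\in V_i}b^{ij}_u=\sum_{v\in V_j}a^{ij}_v .$$

A *word* $\omega=(i_0,\dots,i_\ell)$ is a sequence of communities, and its length is $|\omega|=\ell\ge0$. A *factor* is a consecutive subword. A walk $(v_0,\dots,v_\ell)$ *follows* $\omega$ if $v_s\in V_{i_s}$ for all $s$. Put
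$$d_{ij}=q_{ij}n_j,\qquad \mu(\omega)=n_{i_0}\prod_{s=1}^{\ell}d_{i_{s-1}i_s}.$$
The expected number of simple paths following $\omega$ is at most $\mu(\omega)$. If $x$ ends and $y$ begins with $i$, we join them along this letter, and
$$\mu(xy)=\mu(x)\mu(y)/n_i\le\mu(x)\mu(y).\tag{1}$$
A word $c$ of positive length is *closed* if it begins and ends with the same letter. Its *weight* is $w(c)=\mu(c)/n_{i_0}$, and $c^\infty$ is its two-sided periodic repetition.

**Definition 2.** A finite or infinite word is *viable* if all its factors have $\mu\ge1$. With the sizes fixed, define for any non-negative matrix $q$
$$\Gamma(q)=\sup\{w(c)^{1/|c|}:\ c^\infty\text{ is viable}\},$$
with $\sup\emptyset=0$. Viability of $c^\infty$ forces $w(c)\ge1$, so $\Gamma(q)$ is either $0$ or at least $1$.

Without the viability constraint, $\Gamma$ would be the maximal cycle mean of $(d_{ij})$. In a block model that mean is within a factor $K$ of $\rho(\mathbb EA)$; see [1] for asymptotics of this kind.

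**Example 1.** Take four communities of size $n$, with
$$q_{12}=q_{23}=n^{-7/4},\qquad q_{34}=q_{41}=1,\qquad q_{22}=d/n,$$
and all other entries zero. If $d=o(n^{1/8})$, the cycle $1,2,3,4,1$ gives $\rho(\mathbb EA)\sim n^{1/8}$. Every non-empty block has many edges. However, $\mu(1,2,3)=n^{-1/2}$, so with high probability no walk follows this cycle. A walk must stay inside $V_2$ long enough for the edges arriving from $V_1$ to reach the edges leaving for $V_3$. The best viable word is therefore not a simple cycle of communities.

Our proofs count walks and cycles. The repeating blocks of Lemma 4 are adapted from [5], and minimizing an expected count over substructures is classical for subgraph thresholds [10, Ch. 3]. The capped population in Lemmas 2 and 3 is the energy constraint of weighted automata [4]. Definition 3 uses the higher block presentation of symbolic dynamics [11], and the scheme of tightness followed by traces is in the spirit of [3]. The contributions are as follows.

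- In Section 2 we prove, for every block model and every $t\ge1$, that $\Gamma(q/t)\le\rho(A)\le\Gamma(tq)$ with probability at least $1-CK^2/t$. After refining the partition, this covers Partitioned Chung-Lu graphs with fixed $K$ and arbitrary degrees, with a polylogarithmic $t$.
- In Section 3 we treat balanced Partitioned Chung-Lu models in which $\Gamma\ge N^\delta$ and no short word is on the borderline of viability. We match the spectrum of $A$, with error $o(\Gamma)$, to that of a matrix of bounded size indexed by viable words.
- In Section 4 we solve Example 1. The expected matrix has rank four, yet $A$ can have arbitrarily many outliers. For constant $d>1$, the spectral radius stays bounded in probability while $\rho(\mathbb EA)\sim n^{1/8}$.

## 2 Spectral Bounds for Arbitrary Sizes and Densities

In this section $C$ denotes an absolute constant, which may change from line to line. We begin with the upper bound.

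**Lemma 1.** *In a block model, $\Pr(\rho(A)>\Gamma(tq))\le 8K^2/t$ for all $t\ge2K$.*

*Proof.* Write $\mu_t(\omega)=t^{|\omega|}\mu(\omega)$ and $w_t(c)=t^{|c|}w(c)$. Let $E$ be the event that the graph has no simple path whose word has $\mu_t<1$, and no simple cycle whose word has $w_t<1$. Each such word of length $\ell\ge1$ is realized with probability at most $t^{-\ell}$. Hence
$$\Pr(E^c)\le\sum_{\ell\ge1}2K^{\ell+1}t^{-\ell}\le4K^2/t.$$

Erasing loops splits any walk into a simple path and simple cycles. Its value of $\mu_t$ is that of the path times the weights $w_t$ of the cycles. So on $E$ every walk has $\mu_t\ge1$. In particular, the word $c$ of any cycle in the graph has $c^\infty$ viable for $tq$.

Put $G=\Gamma(tq)$. If $G=0$, the graph is acyclic on $E$ and $\rho(A)=0$. Otherwise let $Y$ be the sum of $G^{-|c|}$ over the simple cycles of the graph whose word $c$ has $c^\infty$ viable for $tq$. These words satisfy $w(c)\le(G/t)^{|c|}$, so
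$$\mathbb EY\le\sum_{r\ge1}(K/t)^r\le2K/t.$$
On $E\cap\{Y\le1/2\}$, expanding the determinant over collections of disjoint cycles gives
$$\det(I-zA)\ge 2-e^{Y}>0\qquad(0\le z\le1/G).$$
If $\rho(A)>0$, then $1/\rho(A)$ is a root by the Perron-Frobenius theorem, so $\rho(A)<G$. Markov's inequality for $Y$ finishes the proof. ∎

For the lower bound we count cycles following one word. A narrow bottleneck that occurs many times in the word would make the variance too large. The next lemma finds a word without this defect.

**Lemma 2.** *Suppose $\Gamma(q/t)>0$, and put $\nu(\beta)=(2/t)^{|\beta|}\mu(\beta)$. There is a closed word $c_0$ with $w(c_0)^{1/|c_0|}\ge t\,\Gamma(q/t)$ such that each factor $\beta$ of $c_0^\infty$ has $\nu(\beta)\ge1$ and occurs at most $1+\log_2\nu(\beta)$ times per period.*

*Proof.* Form an auxiliary digraph on the pairs $(i,y)$, where $y$ is an integer and $0\le y\le\log_2n_i$. Draw an arrow $(i,y)\to(j,y')$ of weight $d_{ij}/t$ whenever $2^{y'}\le2^{y+1}d_{ij}/t$.

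Let $c^\infty=(i_s)$ be viable for $q/t$. Let $x_s$ be the infimum of $t^{-|\beta|}\mu(\beta)$ over the factors $\beta$ ending at position $s$. The sequence $x_s$ is periodic, and
$$1\le x_s\le n_{i_s},\qquad x_{s+1}\le x_s\,d_{i_si_{s+1}}/t.$$
Thus $(i_s,\lfloor\log_2x_s\rfloor)$ is a closed walk in the auxiliary digraph. Closed walks decompose into simple cycles, and there are finitely many of those. So some simple cycle has geometric mean weight at least $\Gamma(q/t)$. Let $c_0$ be its word.

Suppose an occurrence of $\beta$ in $c_0^\infty$ ends at the state $(j,y)$. Multiplying the inequalities of its arrows gives $2^y\le\nu(\beta)$. Different occurrences within a period end at different states with the same letter $j$, and hence at different values of $y$. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\kappa$-balanced model and every $t\ge1$,*
$$\Pr\big(\Gamma(q/(\kappa t))\le\rho(A)\le\Gamma(tq)\big)\ge1-CK^2/t.$$

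*Proof.* Adding edges cannot decrease $\rho(A)$. By coupling with the block models $q/\kappa$ and $q$, we may assume $\kappa=1$. We may also assume that $t/K^2$ is large, and then Lemma 1 gives the upper bound.

Suppose $G=\Gamma(q/t)>0$, so that $G\ge1$. Take $c_0$ and $\nu$ from Lemma 2, and write $r_0=|c_0|$. Removing a full period from a factor of $c_0^\infty$ decreases $\nu$. Hence the minimum $\sigma\ge1$ of $\nu$ over these factors is attained at some $\beta_0$ with $|\beta_0|<r_0$. Rotate $c_0$ so that it begins with $\beta_0$, and set
$$h=\max\{1,\lfloor\tfrac14\log_2\sigma\rfloor\},\qquad c=c_0^{\,h},\qquad r=hr_0.$$

A factor $\beta$ occurs $o(\beta)\le h(1+\log_2\nu(\beta))$ times per period of $c$. Since $h\le1+\log_2\nu(\beta)$,
$$o(\beta)^2\le(1+\log_2\nu(\beta))^4\le C\nu(\beta).$$
Each letter $i$ occurs at most $n_i$ times. For $h=1$ this follows from $1+\log_2n_i\le n_i$. For $h\ge2$ it follows from $n_i\ge\sigma\ge2^{4h}$.

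Let $X$ count the simple cycles following $c$. Lemma A.1 applies, and its two error terms satisfy
$$\sum_{1\le|\beta|<r}\frac{o(\beta)^2e^{|\beta|+1}}{\mu(\beta)}\le C\sum_{\ell\ge1}(eK)^{\ell+1}\Big(\frac2t\Big)^{\ell}\le\frac{CK^2}{t},\qquad \frac{re^r}{w(c)}\le r\Big(\frac et\Big)^r\le\frac Ct.$$
By Chebyshev's inequality, $X\ge\frac12(tG/e)^r$ with probability at least $1-CK^2/t$.

By Markov's inequality, with probability at least $1-1/t$ the number of simple paths following $\beta_0$ is at most
$$t\mu(\beta_0)\le\sigma t^{r_0}\le2^{8r}t^r.$$
Every cycle counted by $X$ begins with one of these paths. When both events hold, some node $v$ therefore has
$$\rho(A)^r\ge(A^r)_{vv}\ge\tfrac12\,(G/(2^8e))^r.$$
So $\rho(A)\ge G/C_1$ with $C_1=2^9e$. Definition 2 gives $\Gamma(\lambda q)\ge\lambda\Gamma(q)$ for $\lambda\ge1$, and hence $G/C_1\ge\Gamma(q/(C_1t))$. Renaming $C_1t$ as $t$ completes the proof. ∎

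**Remark 1.** The function $\Gamma$ can jump when $q$ is multiplied by a constant, and this reflects real randomness. Take three communities of size $n$, with $q_{12}=\lambda/n^2$, $q_{23}=q_{31}=1$ and no other edges. Then $\rho(A)^3/n$ is the number of edges from $V_1$ to $V_2$, which is asymptotically Poisson with mean $\lambda$. The choice $\lambda=1/(2t)$ gives $\Gamma(tq)=0$, and shows that the order $1/t$ in Theorem 1 cannot be improved.

Because the dependence on $K$ is polynomial, we can also remove the balance condition.

**Corollary 1.** *Fix $K$, and consider Partitioned Chung-Lu models with arbitrary expected degrees and $N\to\infty$. Each has a refinement of its partition into $O((\log N)^{2K})$ classes, with a matrix $q'$ constructed below, such that with probability tending to $1$,*
$$\Gamma(q'/t)\le\rho(A)\le\Gamma(tq'),\qquad t=(\log N)^{4K+1}.$$

*Proof.* Divide each non-zero vector $\mathbf a^{ij}$ and $\mathbf b^{ij}$ by its largest entry. Each node then carries at most $2K$ numbers in $[0,1]$, and $p_{uv}$ is $q_{ij}$ times one number of $u$ and one of $v$. Replace the numbers below $N^{-3}$ by zero. Under the monotone coupling, this changes the graph with probability at most $1/N$.

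Now classify the nodes by their community and by the dyadic interval of each of their numbers, treating zero separately. There are at most $K(3\log_2N+2)^{2K}$ classes, and the new model is $4$-balanced for this partition. Let $q'$ be its matrix, and apply Theorem 1 with $t/4$. ∎

## 3 Sharp Asymptotics when $\Gamma\ge N^\delta$

We now seek the exact constant and the other large eigenvalues. The matrix $\mathbf P$ of [5] is indexed by words of length one. We index by longer words and delete those that are not viable.

**Definition 3.** For a Partitioned Chung-Lu model and $L\ge1$, the matrix $Q_L$ has rows and columns indexed by the viable words of length $L$. Its entry from $(i_0,\dots,i_L)$ to $(i_1,\dots,i_{L+1})$ is
$$\mathbf a^{i_0i_1}\cdot\mathbf b^{i_1i_2}/S_{i_0i_1},$$
and its other entries are zero.

Call a word *$L$-viable* if its factors of length at most $L$ have $\mu\ge1$. For a closed word $c$ of length $r$, put
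$$W(c)=\sum_{v_0\in V_{i_0},\dots,v_{r-1}\in V_{i_{r-1}}}\ \prod_{s\in\mathbb Z/r}p_{v_sv_{s+1}}.$$
In a $\kappa$-balanced model, $\kappa^{-r}w(c)\le W(c)\le w(c)$. Summing over each $v_s$ separately gives
$$\operatorname{tr}Q_L^r=\sum_{|c|=r,\ c^\infty\ L\text{-viable}}W(c).\tag{2}$$

Throughout this section we consider a sequence of $\kappa$-balanced Partitioned Chung-Lu models. The parameters $K$, $\kappa$, $\delta>0$ and $L$ are fixed, and we assume:

**(H1)** $\Gamma:=\Gamma(q)\ge N^\delta$, and $L=2k$ is an even integer with $L\ge12(K+1)/\delta$.

**(H2)** For each word of length at most $L$, the minimum of $\mu$ over its factors tends either to $0$ or to $\infty$.

Words of length zero show that (H2) includes $n_i\to\infty$. If sizes and densities are powers of a growing parameter, with positive exponents for the sizes, then (H2) holds for all exponents outside finitely many hyperplanes. From (H1) we will use
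$$\Gamma^k\ge N^{6K+6}.\tag{3}$$
Constants in $O(\cdot)$ may depend on the fixed parameters and on the lengths of the words involved. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to tightness and convergence in probability.

**Lemma 3.** *Every $L$-viable word satisfies $\mu(\omega)\le N^K\Gamma^{|\omega|}$.*

*Proof.* Let $x_s$ be the minimum of $\mu$ over the factors ending at position $s$. Then
$$x_0=n_{i_0},\qquad x_s=\min\{n_{i_s},\,x_{s-1}d_{i_{s-1}i_s}\}.$$
Call $s$ *full* if $x_s=n_{i_s}$. Cut $\omega$ into *pieces* joining consecutive full positions, followed by a remainder. The remainder has $\mu=x_{|\omega|}\le N$.

A piece ending at $s$ has $\mu=x_{s-1}d_{i_{s-1}i_s}\le Nn_{i_s}$. Its *gain* $\mu/n_{i_s}$ is therefore at most $N$. By (1), $\mu(\omega)$ is the product of the gains and of $\mu$ of the remainder.

View each piece as an arrow from its first letter to its last, and erase loops from this sequence of arrows. This leaves at most $K-1$ pieces, and removes closed words $c$ made of at most $K$ pieces each. Hence
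$$\mu(\omega)\le N^K\prod_cw(c),\qquad w(c)\le N^K.$$
It remains to show $w(c)\le\Gamma^{|c|}$. If $|c|\ge L$, this follows from (3).

If $|c|<L$, the pieces of $c$ are viable. Every suffix of a piece ending in the letter $i$ has $\mu\ge n_i$, since the piece ends at a full position. By (1), attaching such a suffix to the left of a word cannot decrease $\mu$. So any factor of $c^\infty$ has $\mu$ at least that of its part in the last piece it meets. Thus $c^\infty$ is viable, and $w(c)\le\Gamma^{|c|}$. ∎

To handle walks that are not simple, we record their *pattern*, that is, which positions carry the same node. A position is *repeated* if its node has appeared earlier, and a step is *repeated* if its edge has appeared earlier. Both ends of a repeated step are repeated. The repeated positions and steps therefore form disjoint intervals, possibly of length zero, which we call *repeating blocks*. We use the same terms for a pair of walks, read one after the other.

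**Lemma 4.** *Suppose $\mu(\omega)>0$. The expected number of walks following $\omega$ with a given pattern is at most $\mu(\omega)/\prod_\beta\mu(\beta)$, where $\beta$ runs over the words of the repeating blocks. For pairs of walks following $\omega$, the same holds with numerator $\mu(\omega)^2$.*

*Proof.* Each new position contributes at most its factor $n_i$, and each new step at most its factor $q_{ij}$. The omitted factors multiply to $\prod_\beta\mu(\beta)$. ∎

Let $Z(\omega)$ be the number of walks in the graph following $\omega$. The first position of a walk is never repeated, so
$$\mathbb EZ(\omega)=O(\mu(\omega))\quad\text{if all proper factors of }\omega\text{ have }\mu\ge1.\tag{4}$$

Call a word *regular* if it is viable and its factors of length at least $k$ have $\mu\ge N^2$. Our conclusions can be checked along subsequences. We may therefore assume that, for each fixed word, viability, regularity and the choices of factors made below are eventually constant.

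**Lemma 5.** *Let $\omega$ be a fixed word.*

1. *If $\omega$ is not $L$-viable, then $Z(\omega)=0$ with probability tending to $1$.*
2. *In all cases, $Z(\omega)=O_{\mathbb P}(N^K\Gamma^{|\omega|})$.*
3. *If $\omega$ is not regular, then $Z(\omega)=O_{\mathbb P}(N^{2K+2}\Gamma^{|\omega|-k})$. If it is also $L$-viable, then $\mu(\omega)\le N^{2K+2}\Gamma^{|\omega|-k}$.*

*Proof.* For the first claim, take a shortest factor $\alpha$ with $\mu(\alpha)<1$. By (H2), $\mu(\alpha)\to0$, and (4) gives $\mathbb EZ(\alpha)\to0$.

We prove the other claims by induction on the length, and may assume that $\omega$ is $L$-viable. If $\omega$ is regular, use (4) and Lemma 3.

Otherwise $\omega$ has a factor of length at least $k$ with $\mu<N^2$. Choose a shortest one, $\alpha$, and write $\omega=x\alpha y$. All proper factors of $\alpha$ have $\mu\ge1$, so $Z(\alpha)=O_{\mathbb P}(N^2)$ by (4). Now $Z(\omega)\le Z(x)Z(\alpha)Z(y)$, and induction gives the bound on $Z$ in the third claim. By (3), this implies the second claim. The bound on $\mu$ follows in the same way from (1) and Lemma 3. ∎

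We can now compute traces of fixed order.

**Lemma 6.** *For each fixed $r\ge L$, we have $\operatorname{tr}A^r=\operatorname{tr}Q_L^r+o_{\mathbb P}(\Gamma^r)$.*

*Proof.* We have $\operatorname{tr}A^r=\sum_{|c|=r}Z^\circ(c)$, where $Z^\circ(c)$ counts closed walks following $c$. Both $Z^\circ(c)$ and $W(c)$ are invariant under rotation of $c$. We compare with (2) term by term.

**Case 1:** $c^\infty$ is not $L$-viable. Then $c$ is absent from (2), and $Z^\circ(c)=0$ with probability tending to $1$ by Lemma 5.

**Case 2:** $c^\infty$ is $L$-viable, but some rotation of $c$ is not regular. By Lemma 5 and (3), both $Z^\circ(c)$ and $W(c)$ are $o_{\mathbb P}(\Gamma^r)$.

**Case 3:** $c^\infty$ is $L$-viable and all rotations of $c$ are regular. Every factor of $c^\infty$ of length at most $r$ then has $\mu\to\infty$, and $w(c)\ge N$. Hence $c^\infty$ is viable and $w(c)\le\Gamma^r$.

Let $X$ count the simple cycles following $c$. Since $n_i\to\infty$, we have $\mathbb EX=W(c)+o(w(c))$. The quantity $\Delta$ of Lemma A.1 bounds the variance, and it can only increase when each $p_{uv}$ is replaced by $q_{ij}$. That lemma gives $\operatorname{Var}X=o(w(c)^2)$. It remains to show that the other closed walks have expected number $o(w(c))$.

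Choose $s\in\{0,\dots,r-1\}$ maximizing $n_{i_s}^{-1}\prod_{u=1}^{s}d_{i_{u-1}i_u}$, and rotate $c$ to begin at $s$. Since $w(c)\ge1$, every suffix $\beta$ of the rotated word has $\mu(\beta)\ge n_{i_0}$. The last position of a closed walk is repeated, so its last repeating block is such a suffix. By Lemma 4, a pattern with any further block contributes $o(w(c))$.

Suppose there is no further block. If the last block has length zero, the walk is a simple cycle. Otherwise the walk visits distinct nodes, returns to one of them, and then uses only old edges. As it ends at its starting node, it is a simple cycle traversed at least twice. Such a pattern contributes at most $w(c)^{1/2}=o(w(c))$. ∎

Fixed traces alone do not control the spectrum, since many eigenvalues could cancel in them. The following bound excludes this. To prove it, we cut walks at their bottlenecks instead of at single nodes.

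**Lemma 7.** *The eigenvalues of $A$ satisfy $\sum_j|\lambda_j(A)|^{2L}=O_{\mathbb P}(\Gamma^{2L})$.*

*Proof.* **Step 1: a factorization.** For a viable word $\omega$ of length $L=2k$, choose a factor $\alpha_\omega$ minimizing $\mu$ among the factors that contain the middle position. We call it the *bottleneck* of $\omega$. Then $1\le\mu(\alpha_\omega)\le N$, and $Z(\alpha_\omega)=O_{\mathbb P}(N)$ by (4).

Consider the pairs $(\omega,\pi)$, where $\pi$ is a walk in the graph following $\alpha_\omega$. Let $U_{u,(\omega,\pi)}$ count the walks from $u$ to the first node of $\pi$ that follow the part of $\omega$ before the bottleneck. Let $U'_{(\omega,\pi),v}$ count the walks from the last node of $\pi$ to $v$ that follow the part after it.

By Lemma 5, $A^L=UU'$ with probability tending to $1$. On this event, $A^L$ has the same non-zero eigenvalues as $B=U'U$.

The block $B_{\omega\omega'}$ vanishes unless $\omega$ ends where $\omega'$ begins. In that case write $\alpha=\alpha_\omega$ and $\alpha'=\alpha_{\omega'}$, and let $\gamma=\alpha x\alpha'$ be the factor of $\omega\omega'$ spanned by the two bottlenecks. The entries of $B_{\omega\omega'}$ count the walks following $\gamma$ with prescribed $\pi$ and $\pi'$. Let
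$$\tau=|\gamma|-\tfrac12(|\alpha|+|\alpha'|)$$
be the distance between the centers of the bottlenecks. Define
$$M(\omega,\omega')=\begin{cases}\mu(\gamma)/\sqrt{\mu(\alpha)\mu(\alpha')}&\text{if }\gamma\text{ is regular},\\ N^{2K+2}\,\Gamma^{\tau-k/2}&\text{otherwise},\end{cases}$$
and put $M=0$ if the two words cannot be joined.

**Step 2: $\|B_{\omega\omega'}\|_F=O_{\mathbb P}(M(\omega,\omega'))$.** Suppose first that $\gamma$ is regular. Then
$$\text{every prefix of }\gamma\text{ containing }\alpha\text{ has }\mu\ge\mu(\alpha).\tag{5}$$
Indeed, such a prefix either lies in $\omega$ and contains its middle position, or has length greater than $k$ and hence $\mu\ge N^2$. The same holds for suffixes containing $\alpha'$.

The squared Frobenius norm counts pairs of walks that follow $\gamma$ and agree on both bottlenecks. In the second walk of a pair, both bottlenecks are repeated. If they lie in one repeating block, that block is all of $\gamma$, and $\mu(\gamma)\ge N^2\ge\mu(\alpha)\mu(\alpha')$. If they lie in different blocks, these have $\mu\ge\mu(\alpha)$ and $\mu\ge\mu(\alpha')$ by (5) and its analogue for suffixes. All other blocks have $\mu\ge1$. Lemma 4 now gives $\mathbb E\|B_{\omega\omega'}\|_F^2=O(M^2)$.

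If $\gamma$ is not regular, we use $\|B_{\omega\omega'}\|_F\le Z(\gamma)$. Lemma 5 gives the two bounds
$$Z(\gamma)=O_{\mathbb P}(N^{2K+2}\Gamma^{|\gamma|-k}),\qquad Z(\gamma)\le Z(\alpha)Z(x)Z(\alpha')=O_{\mathbb P}(N^{K+2}\Gamma^{|x|}).$$
Their geometric mean is $O_{\mathbb P}(M)$.

**Step 3: the product of $M$ around any cycle $\omega_1,\dots,\omega_j,\omega_1$ is at most $\Gamma^{jL}$.** We may assume that consecutive words can be joined. The distances $\tau$ around the cycle then sum to $jL$. Call a step of the cycle regular if its word $\gamma$ is regular.

A run of consecutive regular steps spans a viable word. To see this, take any factor of it. By (5), cutting the factor back to the first right endpoint of a bottleneck that it contains does not increase $\mu$. After this cut, or if it contains no such endpoint, the factor lies within a single $\gamma$.

If all steps are regular, the closed word $c=\omega_1\cdots\omega_j$ thus has $c^\infty$ viable. The product of the $M$'s telescopes to $w(c)\le\Gamma^{jL}$.

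Otherwise there are $b\ge1$ irregular steps and at most $b$ maximal regular runs. Write the word spanned by a run as $\alpha y\alpha''$, where $\alpha$ and $\alpha''$ are its first and last bottlenecks. By (1) and Lemma 3, the product along the run is
$$\frac{\mu(\alpha y\alpha'')}{\sqrt{\mu(\alpha)\mu(\alpha'')}}\le N\mu(y)\le N^{K+1}\Gamma^{|y|}.$$
Here $|y|$ is at most the sum of $\tau$ along the run. The whole product is therefore at most $(N^{3K+3}\Gamma^{-k/2})^b\,\Gamma^{jL}$, which is at most $\Gamma^{jL}$ by (3).

**Step 4: rescaling.** Let $\phi(\omega)$ be the largest product of the numbers $M/\Gamma^L$ along a sequence of words starting at $\omega$, the empty product included. By Step 3, $1\le\phi(\omega)<\infty$. Moreover,
$$M(\omega,\omega')\phi(\omega')\le\Gamma^L\phi(\omega).$$
Let $D$ be the diagonal matrix with entry $\phi(\omega)$ at $(\omega,\pi)$. There are boundedly many blocks, so Step 2 gives $\|D^{-1}BD\|_F=O_{\mathbb P}(\Gamma^L)$. Schur's inequality $\sum_j|\lambda_j(B)|^2\le\|D^{-1}BD\|_F^2$ completes the proof. ∎

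**Theorem 2.** *Consider a sequence of $\kappa$-balanced Partitioned Chung-Lu models with fixed $K$ and $\kappa$, satisfying (H1) and (H2). Then $\Gamma/\kappa\le\rho(Q_L)\le K\Gamma$. After both lists are padded with zeros, the eigenvalues of $A$ and of $Q_L$ can be matched so that the largest distance between partners is $o_{\mathbb P}(\Gamma)$. In particular,*
$$\rho(A)/\rho(Q_L)\to1\quad\text{in probability}.$$

*Proof.* If $c^\infty$ is viable, then $W(c)$ is the weight of a closed walk of $Q_L$. Hence $\rho(Q_L)^{|c|}\ge\kappa^{-|c|}w(c)$, which gives the lower bound on $\rho(Q_L)$. By (2) and Lemma 3, $\operatorname{tr}Q_L^r\le N^K(K\Gamma)^r$ for every $r$, which gives the upper bound.

The matrix $Q_L$ has at most $K^{L+1}$ rows. Together with Lemma 7, this shows that the eigenvalues of $A/\Gamma$ and of $Q_L/\Gamma$ have tight sums of $2L$-th absolute powers. By Lemma 6, the differences of their power sums of each fixed order $r>2L$ tend to zero in probability. Now apply Lemma A.2. ∎

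**Remark 2.** If every word with $\mu>0$ is viable, then (2) gives $\operatorname{tr}Q_L^r=\operatorname{tr}(\mathbb EA)^r$ for all $r$, and Theorem 2 returns the usual prediction. This happens, for instance, when all non-zero $d_{ij}$ are at least $1$. Remark 1 with $\lambda=1$ shows that (H2) cannot be dropped. When $\Gamma=N^{o(1)}$ or (H2) fails, we claim only Theorem 1.

## 4 Applications

We return to Example 1. The matrix $\mathbb EA$ has rank four, and its non-zero eigenvalues solve $z^3(z-d)=n^{1/2}$. For $d=o(n^{1/8})$ they are asymptotic to $n^{1/8}$ times the fourth roots of unity.

**Theorem 3.** *Consider the block model of Example 1 as $n\to\infty$.*

1. *Let $d=n^\varepsilon$, where $0<\varepsilon<1/8$ and $1/(2\varepsilon)$ is not an integer. Put*
$$m=\Big\lceil\frac1{2\varepsilon}\Big\rceil,\qquad\theta=\frac{1/2+m\varepsilon}{m+4}\in\Big(\varepsilon,\frac18\Big).$$
*Then $m+4$ eigenvalues of $A/n^\theta$ converge in probability to the $(m+4)$-th roots of unity. The largest modulus of the others tends to zero in probability.*

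2. *Let $d>t\ge1$ be constants. For large $n$, with probability at least $1-C/t$, where $C$ is absolute,*
$$\tfrac12(d/t)^2\le\rho(A)\le2(td)^2.$$

*Proof.* We compute $\Gamma(sq)$ for a fixed $s>0$ with $sd>1$, evaluating $\mu$ and $w$ for $sq$. A *passage* is a word $(1,2,\dots,2,3)$. If it has $j$ steps $2\to2$, then
$$\mu=s^2n^{-1/2}(sd)^j.$$
Its proper factors have $\mu\ge\min(s,1)\,n^{1/4}$.

Attaching a step $3\to4$ or $4\to1$ at either end of a word multiplies $\mu$ by $sn$. Joining two words through $(3,4,1)$ multiplies the product of their values by $s^2n$. So for large $n$, a word with $\mu>0$ is viable exactly when each complete passage in it has $\mu\ge1$.

A closed word of positive weight either stays at the letter $2$, or is a rotation of a concatenation of words $c_j=(1,2,\dots,2,3,4,1)$. The word $c_j$ has length $j+4$, and
$$w(c_j)^{1/(j+4)}=sd\,(n^{1/2}/d^4)^{1/(j+4)}.$$
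This exceeds $sd$ and decreases in $j$. Thus $\Gamma(sq)$ is attained at the shortest viable passage.

For the first claim take $s=1$. Passages with $j<m$ have $\mu\to0$, and those with $j\ge m$ have $\mu\to\infty$. The computation above then gives (H2) and $\Gamma=n^\theta$. Apply Theorem 2 with $\delta=\theta/2$ and a large even $L\ge m+2$.

In (2), only rotations of powers of $c_m$ contribute at order $\Gamma^r$. So $\operatorname{tr}(Q_L/\Gamma)^r$ tends to $m+4$ if $m+4$ divides $r$, and to $0$ otherwise. Since $Q_L$ has bounded size, Newton's identities identify the limits of its rescaled eigenvalues as the $(m+4)$-th roots of unity and zeros.

For the second claim, the shortest viable passage has $j=\log n/(2\log(sd))+O(1)$. Hence $\Gamma(sq)\to(sd)^2$. Apply Theorem 1, using $s=1/t$ and $s=t$. ∎

The number of outliers is therefore not bounded by any function of the number of communities. It follows that $L$ in Theorem 2 cannot be chosen independently of $\delta$.

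The same behavior occurs in the two-community setting of [5] once its assumptions on $\mathbf P$ and the degrees are dropped. Merge $V_1$, $V_2$ and $V_3$, and set $q_{13}=q_{12}q_{23}/q_{22}$. All four blocks of the resulting mean matrix have rank at most one, so this is a 2-Partitioned Chung-Lu model. The expected number of added edges is $n^{-1/2}/d\to0$, so both conclusions of Theorem 3 persist, up to $o(1)$ in probability.

## A Appendix

The first lemma supplies the variance bound used in Sections 2 and 3.

**Lemma A.1.** *Consider a block model and a closed word $c$ of length $r$ with $w(c)>0$. Let $o(\beta)$ be the number of occurrences of $\beta$ per $r$ positions of $c^\infty$, and assume $o(i)\le n_i$ for each letter $i$. Let $X$ count the simple cycles $(v_0,\dots,v_{r-1},v_0)$ following $c$. Let $\Delta$ be the expected number of ordered pairs of these cycles that share an edge. Then $\mathbb EX\ge e^{-r}w(c)$, $\operatorname{Var}X\le\Delta$, and*
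$$\frac{\Delta}{(\mathbb EX)^2}\le\exp\Bigg(\sum_{1\le|\beta|<r}\frac{o(\beta)^2e^{|\beta|+1}}{\mu(\beta)}\Bigg)-1+\frac{re^r}{w(c)},$$
*where the sum is over factors of $c^\infty$.*

*Proof.* For $v\le n$ we have $n(n-1)\cdots(n-v+1)\ge(n/e)^v$, which gives the bound on the mean. Cycles without a common edge are independent, so $\operatorname{Var}X\le\Delta$.

Let $\varphi$ and $\psi$ be independent and uniform among the possible simple cycles following $c$. For a set of edges $F$, write $q(F)$ for the product of their probabilities. Then $\Delta/(\mathbb EX)^2$ is the expectation of $1/q(\varphi\cap\psi)$ on the event that the edge set $\varphi\cap\psi$ is non-empty. For fixed $\psi$, this is at most
$$\sum_{\emptyset\ne F\subseteq\psi}\Pr(F\subseteq\varphi)/q(F).$$

A proper subset $F$ is a union of node-disjoint arcs of $\psi$. An arc with word $\beta$ has at most $o(\beta)$ possible positions in $\varphi$. Once all positions are chosen, the probability that $\varphi$ takes the prescribed values is at most the product of $e/n_i$ over the nodes of $F$. So the term of $F$ is at most the product of $o(\beta)e^{|\beta|+1}/\mu(\beta)$ over its arcs.

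The cycle $\psi$ has $o(\beta)$ arcs with word $\beta$. Summing over all non-empty sets of arcs gives the exponential term minus $1$. For $F=\psi$ there are at most $r$ alignments, each contributing at most $e^r/w(c)$. ∎

The second lemma passes from power sums to eigenvalues.

**Lemma A.2.** *For all $M,\varepsilon>0$ and every integer $p\ge1$, there are $r_1$ and $\eta>0$ with the following property. Suppose two complex sequences, padded with zeros, both satisfy $\sum_j|z_j|^p\le M$, and their power sums of orders $p<r\le r_1$ differ by at most $\eta$. Then they can be matched with all distances at most $\varepsilon$.*

*Proof.* Otherwise take counterexamples with $r_1\to\infty$ and $\eta\to0$. List the non-zero terms by decreasing modulus, so that $|z_j|\le(M/j)^{1/p}$. Along a subsequence both lists converge uniformly in $j$. By dominated convergence, the two limits have equal power sums of every order $r>p$.

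They therefore define the same meromorphic function
$$u\mapsto\sum_j\frac{z_j^{p+1}}{1-uz_j}.$$
Its poles and residues determine the non-zero terms with multiplicity. Match the limiting terms of modulus above $\varepsilon/4$ with their equals, and match the rest arbitrarily. Far along the subsequence this matching has all distances at most $\varepsilon$, a contradiction. ∎

## References

[1] M. Akian, R. Bapat and S. Gaubert. Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. *C. R. Acad. Sci. Paris Sér. I* 327, 1998.

[2] F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

[3] C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182, 2022.

[4] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey and J. Srba. Infinite runs in weighted timed automata with energy constraints. *FORMATS*, 2008.

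[5] D. Burstein. Asymptotics of the spectral radius for directed Chung-Lu random graphs with community structure. arXiv:1705.10893.

[6] S. Chauhan, M. Girvan and E. Ott. Spectral properties of networks with community structure. *Phys. Rev. E* 80, 2009.

[7] S. Coste and L. Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188.

[8] Y. Han. Spectral radius concentration for inhomogeneous random matrices with independent entries. arXiv:2501.01079.

[9] R. S. Hazra and G. Passuello. Spectrum of directed inhomogeneous random graphs. arXiv:2607.08696.

[10] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[11] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[12] J. G. Restrepo, E. Ott and B. R. Hunt. Approximating the largest eigenvalue of network adjacency matrices. *Phys. Rev. E* 76, 2007.
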